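\documentclass{article}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage[linesnumbered,boxed]{algorithm2e}

\newcommand{\setr}{\mathbb{R}}
\newcommand{\setz}{\mathbb{Z}}
\newcommand{\setf}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{myproof}[1][Proof.]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newenvironment{remark}[1][Remark]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

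\begin{document}
\title{Smoothed Sparse Recovery with Any Oversampling Ratio Less than One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Compressive sensing~\cite{CRT,Donoho} reconstructs a signal $x\in\setr^N$ with at most $s$ nonzero entries from measurements $b=Ax$, where $A\in\setr^{m\times N}$ and $1\le s<m<N$. The task is
\begin{equation*}
(P_x)\qquad \mbox{find all } z\in\setr^N \mbox{ with } Az=b \mbox{ and } \|z\|_0\le s .
\end{equation*}
Let $\rho=s/m$ be the oversampling ratio. Uniqueness for every $x$ requires $\rho\le 1/2$, and Prony's method attains this ratio for Vandermonde matrices~\cite[Chapter 2]{FR}. For general matrices the problem is NP-hard already at $\rho=1/3$~\cite{Natarajan}.

Zhang~\cite{Zhang} studied the range $1/2<\rho<1$ for matrices of \emph{full spark}, in which any $m$ columns are independent. That paper shows that the solution is still unique for almost every $x$. It also proposes an algorithm, DP-HTP, which repeatedly selects an index and deflates the problem. DP-HTP passes $\rho=1/2$ in experiments, but its analysis assumes a restricted isometry property, convergence of an inner iteration, and a dominant entry in the signal. Information is not the obstacle even for the exceptional signals: for a generic matrix, $(P_x)$ always has fewer than $1/(1-\rho)$ solutions~\cite{BGM}. This leaves two questions.
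\begin{enumerate}
\item[1] Can $(P_x)$ be solved efficiently for $1/2<\rho<1$, with no condition on the values of the signal and no special structure in the matrix?
\item[2] How does the cost grow as $\rho$ approaches one?
\end{enumerate}

We address both by smoothed analysis~\cite{ST}. Let $B\in\setz^{m\times N}$ be an \emph{arbitrary} matrix with entries bounded by $2^L$, $L\ge1$, and let
\begin{equation}
A=B+\sigma G,\qquad \sigma=2^{-\ell},
\end{equation}
where $\ell$ is a positive integer and $G$ has independent standard Gaussian entries. The entries of $G$ may also be rounded to the nearest multiple of $\sigma$. Call an index set $S$ \emph{admissible} if $|S|\le s$ and the columns of $B_S$ are independent, and call a signal admissible if its support is. If $B$ has full spark, every $s$-sparse signal is admissible. Put
\begin{equation}
g=m-s,\qquad \kappa=\frac mg=\frac1{1-\rho}.
\end{equation}
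An operation is an addition, subtraction, multiplication, division or comparison of real numbers. Below, $C$ and all implied constants are absolute.

\begin{theorem}\label{thm_main}
Let $\ell\ge LN^{C}$. With probability at least $1-2^{-N}$ over $G$, the following holds for all $s<m$ and all $b\in\setr^m$. Given $B,G,\ell,s,b$, a deterministic algorithm uses $N^{O(\kappa^2)}\ell^{O(1)}$ operations and returns a list of $s$-sparse vectors. For every admissible $x$, the list contains an $\hat x$ with
\begin{equation}\label{eq_main}
\|\hat x-x\|_\infty\le\sigma^{-3}\|Ax-b\|_\infty .
\end{equation}
In particular, it contains every admissible solution of $Az=b$.
\end{theorem}

Thus an exponentially small perturbation of any matrix makes sparse recovery a polynomial-time problem at every fixed $\rho<1$. The signal has arbitrary real entries and may be chosen after $G$ is known. No factor $\log(N/s)$ appears in the number of measurements. Under Zhang's full spark assumption, the exponent grows much more slowly with $\kappa$.

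\begin{theorem}\label{thm_end}
Suppose that $B$ has full spark. Fix $s<m$, and let $k=\lfloor\log_2\kappa\rfloor+1$ and $\ell\ge LN^{Ck}$. Then the conclusion of Theorem~\ref{thm_main} holds for this $s$ with $N^{O(k^2)}\ell^{O(1)}$ operations and with $\sigma^{-k-2}$ in place of $\sigma^{-3}$. In particular, taking $s=m-1$, a sparsest solution of $Az=b$ is found for every $b$ in $N^{O(\log^2m)}\ell^{O(1)}$ operations.
\end{theorem}

The published guarantees at such ratios that we know of restrict either the signal or the matrix. Spatial coupling approaches $\rho=1$ with designed matrices, for signals that have a limiting empirical distribution and are independent of the matrix~\cite{DJM}. The lattice methods of~\cite{GZ,GKZ}, which are closest to ours in technique, need signal entries from a known discrete set. List decoding of Reed--Solomon codes~\cite{GS}, recently extended to capacity over prime fields~\cite{BCPZZ,Jeronimo}, uses Vandermonde structure. The smoothed analysis in~\cite{AHT} concerns $\ell_1$ minimization with $m=\Omega(s\log(N/s))$.

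Our starting point is the following identity. Suppose that $b=Ax$ were known as a differentiable function of $A$, with $x$ varying on a fixed support $S$. If $v^\top A_S=0$, then
\begin{equation}\label{eq_idea}
v^\top\frac{\partial b}{\partial A_{lj}}=x_jv_l\qquad\mbox{for all } l,j .
\end{equation}
So $x_j$ would be an eigenvalue of a known matrix, with multiplicity at least $m-s$. We are given only one vector $b$. The main step of the proof builds from it a substitute function that can be differentiated and that lies, to finite order, in the span of the same columns.

Several tools are borrowed. The outer loop is Zhang's deflation. Short orthogonal relations are found by lattice reduction, as in~\cite{LO,NS}. The random point $G$ serves as a test point for a finite family of polynomials, as in~\cite{HS}. Reading solutions off eigenvalues is classical~\cite{AS}, and shrinking a subspace by guessing zero coordinates follows~\cite{KRSW}.

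Section 2 constructs the substitute function. Section 3 states the algorithm and proves the two theorems. Section 4 applies them to Gaussian matrices and to codes over prime fields.

\section{Differentiating the measurements}
Throughout this section an order $k$ with $1\le k\le N$ is fixed.

\subsection{A basic assumption on the perturbation}
Let $Z$ be an $m\times N$ matrix of indeterminates. For $f=\sum_\alpha c_\alpha Z^\alpha$ put $\|f\|=\sum_\alpha|c_\alpha|(3N)^{|\alpha|}$. This norm is submultiplicative. For a vector of polynomials we add the norms of its entries. Set
\begin{equation}
H=m!\,(2^L+3N)^m,\quad D=N^{2k+1},\quad H_1=4^DH,\quad \Gamma=\big((3N)^kH_1\big)^m .
\end{equation}
A minor of order $d$ of $B+Z$ has norm at most $d!\,(2^L+3N)^d$. There are at most $(mN+1)^k\le N^{2k}$ monomials of degree at most $k$.

Consider all square matrices of order at most $m$ whose entries are polynomials of degree at most $k$ with integer coefficients bounded by $H_1$. Let $\cD_0$ be the set of homogeneous components of their determinants. Let $\cD$ be the set of nonzero polynomials $c_1f_1+\dots+c_mf_m$ with $f_i\in\cD_0$ and integers $|c_i|\le H$. The members of $\cD$ have degree at most $km$, and
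\begin{equation}\label{eq_count}
|\cD|\le\Big((2H+1)(km+1)\,m\,(2H_1+1)^{m^2N^{2k}}\Big)^m .
\end{equation}
Put $\delta=2^{-N-2}/(km|\cD|)$ and $\gamma=\delta^{km}$.

\begin{assumption}\label{basic}
We have $\sigma\le\gamma/(4m\Gamma H_1)$, all entries of $G$ are bounded by $3N$, and $|f(G)|\ge\gamma$ for every $f\in\cD$.
\end{assumption}

\begin{proposition}\label{prop_generic}
If $\ell\ge LN^{Ck}$, then Assumption~\ref{basic} holds with probability at least $1-2^{-N}$.
\end{proposition}
\begin{myproof}
By (\ref{eq_count}), $\log(4m\Gamma H_1/\gamma)\le LN^{O(k)}$. This gives the first condition, and in particular $\sigma\le\delta$. The second fails with probability at most $2N^2e^{-2N^2}\le2^{-N-1}$.

For the third, we claim that a nonzero integer polynomial $f$ of degree at most $d$ satisfies
\begin{equation}\label{eq_small}
\Pr\big(|f(G)|<\delta^d\big)\le 2d\delta\qquad\mbox{whenever }\sigma\le\delta\le1 .
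\end{equation}
Use induction on the number of variables; constants are trivial. Let $f$ have degree $d_1$ in its last variable, with leading coefficient $f_1$. Then $|f_1(G)|\ge\delta^{d-d_1}$ except with probability $2(d-d_1)\delta$. Condition on the other variables. The last one falls within $\delta$ of a given complex root with probability at most $(2\delta+\sigma)/\sqrt{2\pi}\le2\delta$, and there are $d_1$ roots. This proves (\ref{eq_small}). A union bound over $\cD$ gives failure probability at most $2^{-N-1}$.\qed
\end{myproof}

From now on Assumption~\ref{basic} is in force, and no further randomness is used. Corresponding minors of $A$ and $B$ differ by at most $\sigma H\le1/4$.

\subsection{Deflation}
For each admissible $T$ fix a set $R(T)$ of $|T|$ rows such that $B_{R(T),T}$ is invertible. Then $|\det A_{R(T),T}|\ge1/2$. Let $\hat x(T)$ be the vector supported on $T$ for which the residual
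\begin{equation}
r(T)=b-A\hat x(T)
\end{equation}
vanishes on $R(T)$. If $r(T)\ne0$, put $y(T)=r(T)/\|r(T)\|_\infty$. We say that a set $S$ \emph{fits} a vector $y$ if $y$ is within $\sigma^{k+1}$ of $\range A_S$ in the maximum norm.

\begin{proposition}\label{prop_defl}
Let $x$ be admissible with support $S\supseteq T$, and let $\eta=\|Ax-b\|_\infty$. Then either $\|\hat x(T)-x\|_\infty\le\sigma^{-k-2}\eta$, or $r(T)\neq0$ and $S$ fits $y(T)$.
\end{proposition}
\begin{myproof}
Let $\beta=\|r(T)\|_\infty$. We have $r(T)=A(x-\hat x(T))+(b-Ax)$, and $x-\hat x(T)$ is supported on $S$. If $\beta>\sigma^{-k-1}\eta$, the second alternative follows. Otherwise $\|A(x-\hat x(T))\|_\infty\le2\sigma^{-k-1}\eta$. By Cramer's rule the inverse of $A_{R(S),S}$ has absolute row sums at most $2H$. Since $4H\le\sigma^{-1}$, the first alternative follows.\qed
\end{myproof}

Write $\Lambda_T=\{v\in\setr^m: v^\top B_T=0\}$, and let $I$ be the complement of $R(T)$ in $\{1,\dots,m\}$. Restriction to $I$ is an isomorphism from $\Lambda_T$ onto $\setr^I$, and we use it to identify the two spaces. For admissible $S\supseteq T$, this makes $\Lambda_S$ a subspace of $\setr^I$ of dimension $m-|S|\ge g$.

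\subsection{The eigenvalue equation}
We need one standard consequence of the LLL algorithm~\cite{LLL}.

\begin{lemma}\label{lem_lll}
Given a basis of an integer lattice of rank $d$ and an integer $X$, one can find in polynomial time independent lattice vectors of length at most $2^{d/2}X$ whose integer span contains every lattice vector of length at most $X$.
\end{lemma}
\begin{myproof}
Let $u_1,\dots,u_d$ be a reduced basis with Gram--Schmidt vectors $u_i^*$. Let $p$ be the last index with $\|u_p^*\|_2\le X$, or $0$ if there is none. A lattice vector whose last nonzero coefficient has index $i$ has length at least $\|u_i^*\|_2$. Also $\|u_i\|_2\le2^{d/2}\|u_p^*\|_2$ for $i\le p$, by \cite[(1.7)]{LLL}. Return $u_1,\dots,u_p$.\qed
\end{myproof}

The next theorem is the usable form of (\ref{eq_idea}). In it, $t$ is a formal variable.

\begin{theorem}\label{thm_eig}
Let $T$ be admissible, and let $y\in\setr^m$ vanish on $R(T)$, with $\|y\|_\infty=1$. In $N^{O(k)}\ell^{O(1)}$ operations one can compute a vector $\bar w\in\setr^m$ and matrices $J_1,\dots,J_N\in\setr[t]^{I\times I}$ with the following property. For every admissible $S\supseteq T$ that fits $y$, there are $\xi\in\setr[[t]]^N$ supported on $S$ and $V\in\setr[[t]]^{I\times(m-|S|)}$ such that, with $e=\xi(0)$:
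\begin{itemize}
\item[(a)] $Be=\bar w$ and $\supp(e)\not\subseteq T$;
\item[(b)] the columns of $V(0)$ form a basis of $\Lambda_S$, and for all $j$,
\begin{equation}\label{eq_eig}
J_jV\equiv t\,\xi_jV\pmod{t^{k+1}};
\end{equation}
\item[(c)] $\rank J_j(0)\le|\supp(e)\setminus T|$ for all $j$.
\end{itemize}
\end{theorem}
\begin{myproof}
Steps 1 and 2 are the computation and do not involve $S$.

\emph{Step 1: relations satisfied by $y$.}
The vectors $\nu\in\setz[Z]^I$ of degree at most $k$ form a free abelian group of rank at most $D$. The map $\nu\mapsto\sigma^{-k-1}\nu(\sigma G)^\top y_I$ is a real linear form in the coefficients of $\nu$. Round its coefficients to integers, by binary search, and call the result $\lambda$. Then
\begin{equation}\label{eq_round}
\big|\lambda(\nu)-\sigma^{-k-1}\nu(\sigma G)^\top y_I\big|\le|\nu|_1,
\end{equation}
where $|\nu|_1$ is the sum of the absolute values of the coefficients. Apply Lemma~\ref{lem_lll} with $X=4H$ to the lattice of pairs $(\nu,\lambda(\nu))$. Since $4(1+\sqrt D)2^{D/2}\le4^D$, the vectors $\nu_1,\dots,\nu_p$ so obtained satisfy
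\begin{equation}\label{eq_rel}
|\nu_i|_1\le H_1,\qquad |\nu_i(\sigma G)^\top y_I|\le H_1\sigma^{k+1}.
\end{equation}

\emph{Step 2: a polynomial vector satisfying the same relations.}
Let $M(t,Z)$ be the matrix whose rows are the $\nu_i(tZ)^\top$ together with the rows of $t^{k+1}\mathrm{Id}_I$. A nonzero minor $F$ of $M$ is, up to sign and a power of $t$, a minor of the rows $\nu_i(tZ)^\top$; the empty minor is $1$. Hence, if $F$ has order $a$ in $t$, its coefficient of $t^a$ belongs to $\cD$. That coefficient has absolute value at least $\gamma$ at $Z=G$, while the absolute values at $G$ of all the coefficients sum to at most $\Gamma$. So $F(t,G)$ also has order $a$, and
\begin{equation}\label{eq_minor}
\tfrac12\gamma\sigma^a\le|F(\sigma,G)|\le\Gamma\sigma^a .
\end{equation}
Let $\cO$ be the ring of real rational functions of $(t,Z)$ that have a denominator not vanishing at $(0,G)$. It is closed under the derivations $\partial/\partial Z_{lj}$. We have just seen that every nonzero minor of $M$ is a power of $t$ times a unit of $\cO$.

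Start with the square submatrix $M_0=t^{k+1}\mathrm{Id}_I$. As long as replacing one row of $M_0$ by a row of $M$ lowers the order of $\det M_0$, make that replacement. This stops after at most $m(k+1)$ replacements. By Cramer's rule, every row of $M$ is then an $\cO$-linear combination of the rows of $M_0$.

Let $a$ be the order of $\det M_0$, and let $a'$ be the least order of an entry of $\adj M_0$. Evaluate $(\det M_0)\,y_I=(\adj M_0)M_0\,y_I$ at $(\sigma,G)$. From (\ref{eq_rel}), (\ref{eq_minor}) and $\|y_I\|_\infty=1$ we get
\begin{equation*}
\tfrac12\gamma\sigma^a\le m\Gamma H_1\sigma^{a'+k+1}.
\end{equation*}
Since $m\Gamma H_1\sigma\le\gamma/4$, this forces $a-a'\ge k+1$.

Take a column of $\adj M_0$ that contains an entry of order $a'$, divide it by $t^{a'}$, and extend it by zeros on $R(T)$. This gives a polynomial vector $w(t,Z)$ with $\bar w:=w(0,G)\ne0$. The vector $M_0w_I$ is $t^{-a'}\det M_0$ times a coordinate vector. Therefore
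\begin{equation}\label{eq_kernel}
Mw_I\equiv0\pmod{t^{k+1}\cO}.
\end{equation}
Define
\begin{equation}
(J_j)_{li}=\frac{\partial w_i}{\partial Z_{lj}}(t,G),\qquad l,i\in I .
\end{equation}
No determinant has to be expanded in $Z$. All orders can be read off at $Z=G$, and each derivative needs only one entry of $Z$ left free. So we only compute determinants of polynomial matrices in at most two variables, which can be done by interpolation. This gives the operation count.

\emph{Step 3: $w$ lies in the span of the columns in $S$.}
Let $S\supseteq T$ be admissible and fit $y$. Put $R'=R(S)$ and $\Delta(Z)=\det(B+Z)_{R',S}$, so that $\Delta(0)\neq0$. For $i\notin R'$, the signed maximal minors of $(B+Z)_{R'\cup\{i\},S}$ form a vector $n^{(i)}\in\setz[Z]^m$ supported on $R'\cup\{i\}$, with
\begin{equation}\label{eq_normal}
n^{(i)}(Z)^\top(B+Z)_S=0,\qquad n^{(i)}_i=\Delta,\qquad \|n^{(i)}\|\le H .
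\end{equation}
The vectors $n^{(i)}(0)$ form a basis of $\Lambda_S$.

Let $n$ be one of the $n^{(i)}$, and let $\nu$ be the part of $n_I$ of degree at most $k$. Since $S$ fits $y$, we have $|n(\sigma G)^\top y|\le H\sigma^{k+1}$. The terms of degree above $k$ contribute at most $H\sigma^{k+1}$ to this product. By (\ref{eq_round}), $|\lambda(\nu)|\le3H$, so $(\nu,\lambda(\nu))$ has length at most $4H$. Thus $\nu$ is an integer combination of $\nu_1,\dots,\nu_p$, and (\ref{eq_kernel}) gives
\begin{equation}\label{eq_perp}
n(tZ)^\top w\equiv0\pmod{t^{k+1}\cO}.
\end{equation}
Define $\xi\in\cO^N$, supported on $S$, by $\xi_S=\big((B+tZ)_{R',S}\big)^{-1}w_{R'}$. The vector $w-(B+tZ)\xi$ vanishes on $R'$. Its product with $n^{(i)}(tZ)$ is therefore its $i$th entry times the unit $\Delta(tZ)$. By (\ref{eq_normal}) and (\ref{eq_perp}),
\begin{equation}\label{eq_span}
w\equiv(B+tZ)\xi\pmod{t^{k+1}\cO}.
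\end{equation}

\emph{Step 4: differentiation.}
Differentiate (\ref{eq_span}) with respect to $Z_{lj}$ and multiply by $n(tZ)^\top$. The derivative of $\xi$ is supported on $S$, so its contribution vanishes by (\ref{eq_normal}). What remains is
\begin{equation*}
n(tZ)^\top\frac{\partial w}{\partial Z_{lj}}\equiv t\,\xi_j\,n_l(tZ)\pmod{t^{k+1}\cO}.
\end{equation*}
Substituting $Z=G$ maps $\cO$ into $\setr[[t]]$. Let $V$ have the columns $n^{(i)}_I(tG)$, and keep the name $\xi$ for the image of $\xi$. This proves (b).

By (\ref{eq_span}), $Be=\bar w$. If $e$ were supported on $T$, then $\bar w_{R(T)}=0$ would give $e=0$, contrary to $\bar w\ne0$. This proves (a).

For (c), return to $\xi$ as a function of $(t,Z)$. Each entry of $w(0,Z)$ lies in $\cD_0$. So $\Delta(0)\xi_j(0,Z)$ is either zero or a member of $\cD$, and $e_j=0$ implies $\xi_j(0,Z)=0$ identically. Hence all derivatives of $w(0,Z)=B\xi(0,Z)$ lie in $\range B_{T\cup\supp(e)}$ and vanish on $R(T)$. Such vectors form a space of dimension $|\supp(e)\setminus T|$, and the rows of $J_j(0)$ are restrictions of such vectors.\qed
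\end{myproof}

\begin{remark}
The vector $e$ need not be close to a multiple of $x$. It is useful because its support lies in $S$ and contains an index that has not yet been found.
\end{remark}

\section{Deflation-and-differentiation (DD) algorithm}

\subsection{Statement of DD algorithm}
Since $(P_x)$ may have several solutions, the algorithm explores a tree. A node is a pair $(T,\cN)$, where $T$ is admissible and $\cN$ is a subspace of $\Lambda_T$. To \emph{deflate by} a set $K$ is to create the child $(T\cup K,\ \cN\cap\Lambda_{T\cup K})$. No child is created if $K\subseteq T$ or if $T\cup K$ is not admissible.

\begin{algorithm}[!ht]
\caption{DD algorithm}
\KwIn{$B$, $G$, $\ell$, measurements $b$, sparsity $s$, order $k$}
\KwOut{a list of $s$-sparse vectors}
Create the root $(\emptyset,\setr^m)$\;
\For{each node $(T,\cN)$}
{
  Add $\hat x(T)$ to the list\;
  \If{$r(T)\ne0$}
  {
    Compute $\bar w,J_1,\dots,J_N$ from $y(T)$ by Theorem~\ref{thm_eig}\;
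    Create children by Rule I or Rule II below\;
  }
}
\end{algorithm}

\paragraph{Rule I (for Theorem~\ref{thm_main}, with $k=1$).}
Write $J_j\equiv J_j^0+tJ_j^1\pmod{t^2}$ and put
\begin{equation*}
\cN_j'=\{v\in\cN: J_j^1v\in\range J_j^0\},\qquad
\cN_j''=\cN\cap\big(J_j^1\cN+\range J_j^0\big).
\end{equation*}
Let $F_j=[\,J_j^1\ \ J_j^0\,]$, a map from $\setr^I\oplus\setr^I$ to $\setr^I$. For an index set $E$ put
\begin{equation*}
\cL_E=\bigcap_{j\in E}\ker F_j,\qquad K_E=\{j:\dim F_j(\cL_E)\ge g\},
\end{equation*}
where $\cL_\emptyset$ is the whole space. Use the first case that applies.
\begin{itemize}
\item[1] Some $J_j^0$ has rank greater than $g/2$. Deflate by every $K_E$ with $|E|\le2\kappa$ and $|K_E\setminus T|>g/2$.
\item[2] For some $j$, both $\cN_j'$ and $\cN_j''$ have dimension at least $g$. For one such $j$, create the children $(T,\cN_j')$ and $(T,\cN_j'')$.
\item[3] Otherwise, deflate by the single set $\{j:\dim\cN_j''\ge g\}$.
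\end{itemize}

\paragraph{Rule II (for Theorem~\ref{thm_end}, with $k=\lfloor\log_2\kappa\rfloor+1$).}
For an index set $P$ let $J^P$ be the product of the $J_j$, $j\in P$, in increasing order of $j$. For each set $Q$ of $k$ indices and each $v\in\setr[[t]]^I$ put
\begin{equation*}
\Phi_Q(v)=\big(t^{k-|P|}J^Pv\big)_{P\subseteq Q}.
\end{equation*}
Let $\mathcal{M}_Q$ be the real vector space of coefficients of $t^k$ in those $\Phi_Q(v)$ that are divisible by $t^k$. It is computed by linear algebra modulo $t^{k+1}$. For $P\subseteq Q$ let
\begin{equation*}
d_Q(P)=\dim\{z_P:\ z\in\mathcal{M}_Q,\ z_{P'}=0\mbox{ for all }P'\not\subseteq P\}.
\end{equation*}
Call a set $K$ a \emph{candidate} if $d_Q(K\cap Q)\ge g$ for every $Q$. Deflate by each candidate of size at most $s$ that is the support of a solution of $Bz=\bar w$.

\subsection{Justification of DD algorithm}
Let $x$ be admissible with support $S$. Call a node \emph{correct} if $T\subseteq S$ and $\Lambda_S\subseteq\cN$. The root is correct. For each rule we bound the size of the tree and prove:
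\begin{itemize}
\item[($*$)] a correct node with $r(T)\ne0$ at which $S$ fits $y(T)$ has a correct child.
\end{itemize}
This suffices. Indeed, follow correct children from the root for as long as possible. At the last node, ($*$) rules out the second alternative of Proposition~\ref{prop_defl}. So the vector listed there satisfies $\|\hat x(T)-x\|_\infty\le\sigma^{-k-2}\|Ax-b\|_\infty$. The probability statements follow from Proposition~\ref{prop_generic}, since Assumption~\ref{basic} does not involve $b$, $x$ or, for given $k$, the sparsity $s$.

In proving ($*$), we take $\xi$, $e$ and $V$ from Theorem~\ref{thm_eig}. By part (a), deflation by $\supp(e)$ creates a correct child.

\subsubsection*{Situation $\rho<1$ fixed}
\begin{myproof}[Proof of Theorem~\ref{thm_main}.]
Write $V\equiv V^0+tV^1\pmod{t^2}$. The coefficient of $t$ in (\ref{eq_eig}) reads
\begin{equation}\label{eq_first}
F_j\begin{bmatrix}V^0\\V^1\end{bmatrix}=J_j^1V^0+J_j^0V^1=e_jV^0,\qquad \range V^0=\Lambda_S .
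\end{equation}

Consider case 1. Part (c) gives $|\supp(e)\setminus T|>g/2$. Start with $E=\emptyset$, and while $K_E$ contains an index outside $\supp(e)$, add that index to $E$. Each addition lowers $\dim\cL_E$ by at least $g$, so the process ends with $|E|\le2m/g=2\kappa$ and $K_E\subseteq\supp(e)$. Since $e$ vanishes on $E$, equation (\ref{eq_first}) shows that $\cL_E$ contains the columns of $\left[\begin{smallmatrix}V^0\\V^1\end{smallmatrix}\right]$. Hence $F_j(\cL_E)\supseteq\Lambda_S$ whenever $e_j\ne0$. So $K_E=\supp(e)$, and a correct child is created.

For the other cases, (\ref{eq_first}) and $\Lambda_S\subseteq\cN$ give
\begin{equation}\label{eq_alt}
e_j=0\ \Rightarrow\ \Lambda_S\subseteq\cN_j',\qquad e_j\ne0\ \Rightarrow\ \Lambda_S\subseteq\cN_j'' .
\end{equation}
Thus one of the two children in case 2 is correct. In case 3, for each $j$ at most one of the two spaces has dimension at least $g$. By (\ref{eq_alt}), the set used is then exactly $\supp(e)$. This proves ($*$).

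We now count all nodes, correct or not. The map $\cN\to\setr^I/\range J_j^0$ induced by $J_j^1$ has kernel $\cN_j'$. Therefore
\begin{equation*}
\dim\cN_j'+\dim\cN_j''\le\dim\cN+\rank J_j^0 .
\end{equation*}
In case 2 the last term is at most $g/2$, so both children have $\dim\cN$ smaller by at least $g/2$. In case 1, $|T|$ grows by more than $g/2$. Along a path $\dim\cN$ never increases and $|T|$ never decreases. So a path contains at most $2\kappa$ steps of each of these two kinds, and at most $s$ steps of case 3. The three cases have at most $(N+1)^{2\kappa}$, two and one children, respectively. Hence the tree has at most
\begin{equation*}
(s+4\kappa+1)\,2^{2\kappa}(N+1)^{4\kappa^2}
\end{equation*}
nodes. Each costs $N^{O(\kappa)}\ell^{O(1)}$ operations.\qed
\end{myproof}

\subsubsection*{Situation $\rho\to1$}
We use the Sauer--Shelah lemma~\cite{Sauer,Shelah}: if a family of subsets of an $N$-set fails to induce all $2^k$ subsets on each $k$-set, then it has at most $\sum_{i<k}\binom Ni\le(N+1)^k$ members.

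\begin{proposition}\label{prop_cand}
At every node, Rule II has at most $(N+1)^k$ candidates, and they can be listed in $N^{O(k)}$ operations.
\end{proposition}
\begin{myproof}
Fix $Q$. The vectors $v$ for which $t^k$ divides $\Phi_Q(v)$ form a submodule of $\setr[[t]]^I$. Since $\setr[[t]]$ is a principal ideal domain, this submodule has at most $m$ generators. Their images span $\mathcal{M}_Q$, so $\dim\mathcal{M}_Q\le m$.

Order the subsets of $Q$ linearly, in a way that extends inclusion. Filter $\mathcal{M}_Q$ by the subspaces $\{z: z_{P'}=0\mbox{ for all }P'>P\}$. The dimension jump at $P$ is the dimension of the $P$-component of this subspace, which is at least $d_Q(P)$. Hence
\begin{equation*}
\sum_{P\subseteq Q}d_Q(P)\le m<2^kg .
\end{equation*}
So every $Q$ has a subset $P$ with $d_Q(P)<g$.

Let $\mathcal K_i$ be the family of sets $K\subseteq\{1,\dots,i\}$ that pass the tests for all $Q\subseteq\{1,\dots,i\}$. By the Sauer--Shelah lemma, $|\mathcal K_i|\le(N+1)^k$. Each member of $\mathcal K_{i+1}$ is $K$ or $K\cup\{i+1\}$ for some $K\in\mathcal K_i$. So these families can be listed in turn, and $\mathcal K_N$ is the family of candidates.\qed
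\end{myproof}

\begin{myproof}[Proof of Theorem~\ref{thm_end}.]
Applying (\ref{eq_eig}) repeatedly gives, for $|P|\le k$,
\begin{equation*}
t^{k-|P|}J^PV\equiv t^k\Big(\prod_{j\in P}e_j\Big)V(0)\pmod{t^{k+1}}.
\end{equation*}
Hence, for each $v\in\Lambda_S$, the space $\mathcal{M}_Q$ contains the vector with components $z_P=(\prod_{j\in P}e_j)v$. These vanish unless $P\subseteq\supp(e)$, and the component at $P=\supp(e)\cap Q$ is a fixed nonzero multiple of $v$. So $d_Q(\supp(e)\cap Q)\ge g$ for every $Q$. Thus $\supp(e)$ is a candidate. As $Be=\bar w$, this proves ($*$).

To count nodes, let $\mu=m-|T|$, and call a deflation by $K$ \emph{small} if $|K\setminus T|\le\mu/2$. A node has at most one small deflation. Otherwise two different solutions of $Bz=\bar w$ would be supported in a common set of at most $|T|+\mu=m$ indices, contradicting full spark. Any other deflation more than halves $\mu$. Since $g\le\mu\le m$ at every node, a path contains at most $\log_2\kappa<k$ of these.

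A node is determined by its depth, which is at most $s$, and by the positions and choices of the deflations that are not small. By Proposition~\ref{prop_cand} there are at most
\begin{equation*}
(s+1)\big(1+s(N+1)^k\big)^k=N^{O(k^2)}
\end{equation*}
nodes, each costing $N^{O(k)}\ell^{O(1)}$ operations.

Finally let $s=m-1$. If the list contains an exact solution, its sparsest exact solution is optimal. If not, any $m$ columns of $A$ give an optimal solution, because $A$ also has full spark.\qed
\end{myproof}

\begin{remark}
For rounded $G$ and rational $b$, the bounds also hold for bit operations, up to a polynomial in the length of $b$. Each node recomputes $y(T)$ and the $J_j$ from the input. Rule II does not use $\cN$. Under Rule I, apart from intersections with the nested spaces $\Lambda_T$, the space $\cN$ changes at most $2\kappa$ times along a path.
\end{remark}

\begin{remark}
A power of $1/\sigma$ in (\ref{eq_main}) cannot be avoided unless $\mathrm{NP}=\mathrm{RP}$. Let $B$ be the incidence matrix of an instance of exact cover by $3$-sets, let $b$ be the all-ones vector, and let $s=m/3$. The indicator $x$ of an exact cover is admissible, and $\|Ax-b\|_\infty\le3N^2\sigma$. With $\sigma^{-1/2}$ in place of $\sigma^{-3}$, rounding the listed vectors would find the cover.
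\end{remark}

\begin{remark}
The theorems are statements about complexity, and the precision they require is far from practical. They do not cover perturbations of inverse polynomial size, nor Gaussian matrices drawn to unlimited precision. At $s=m-1$ both the running time and $\ell$ are quasi-polynomial. We have not obtained polynomial bounds there.
\end{remark}

\section{Applications}
\subsection{Gaussian Setting}
The experiments in~\cite{Zhang} use Gaussian matrices. Round a standard Gaussian matrix to $3N$ binary places and multiply it by $2^{3N}$ to obtain $B$. By (\ref{eq_small}), with both $\delta$ and the rounding step equal to $2^{-3N}$, this matrix has full spark except with probability $2m\,4^{-N}$. Also $L=O(N)$ except with probability $2^{-N-1}$. Theorem~\ref{thm_main} then applies to all $s$-sparse signals.

So, with high probability, an exponentially small change in the entries of a Gaussian matrix moves its polynomial-time phase transition to $\rho=1$. This holds for every ratio $m/N$ and for all signals at once. Since all solutions are listed, the algorithm also decides whether a given signal belongs to the non-uniqueness set of~\cite{Zhang}.

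\subsection{Finite Field Setting}
Over a finite field, $(P_x)$ is list decoding from a syndrome, and full spark means that the code is maximum distance separable (MDS). The case $s=m-1$ gives maximum-likelihood decoding, which is NP-hard for Reed--Solomon codes~\cite{GV}. Although a finite field has no small perturbations, one more lattice reduction carries Theorem~\ref{thm_end} over.

\begin{corollary}
Let $k=\lfloor\log_2\kappa\rfloor+1$. One can sample in time $N^{O(k)}$ an integer matrix $\hat A$ that has the following property with probability at least $1-2^{1-N}$. For every prime $q$ above a bound $2^{N^{O(k)}}$, the kernel of $\hat A$ over $\setf_q$ is an MDS code of length $N$ and dimension $N-m$. All codewords within distance $s$ of any received word can be listed deterministically in time $N^{O(k^2)}(\log q)^{O(1)}$.
\end{corollary}
\begin{myproof}
Take $B_{ij}=j^{i-1}$, $L=N^2$, the least $\ell$ allowed in Theorem~\ref{thm_end}, and rounded $G$, sampled to within $2^{-N}$ in total variation. Put $\hat A=\sigma^{-2}A$. Let $X=m!\max_{i,j}|\hat A_{ij}|^m$ and $q>(2^mX)^m$. Nonzero minors of $\hat A$ stay nonzero modulo $q$, so the code is MDS.

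Run the algorithm with Rule II on the syndrome $b\in\setf_q^m$, computing $\hat x(T)$ and $r(T)$ with $\hat A$ over $\setf_q$. When $r(T)\ne0$, define $y(T)$ as follows. The lattice
\begin{equation*}
\{n\in\setz^I: n^\top r(T)_I\equiv0\pmod q\}
\end{equation*}
has determinant $q$. By Hadamard's inequality, Lemma~\ref{lem_lll} with the bound $X$ returns fewer than $|I|$ vectors. Let $y(T)$ be a rational vector of maximum norm one that vanishes on $R(T)$ and is orthogonal to them.

Suppose that $\hat Ax=b$ over $\setf_q$, with $S=\supp(x)\supseteq T$ and $|S|\le s$. The vectors of signed minors of $\hat A_S$, formed as in (\ref{eq_normal}), span its real left kernel. They have length at most $X$ and are orthogonal to $r(T)$ modulo $q$. Hence they are orthogonal to $y(T)$. So $y(T)\in\range A_S$, and $S$ fits $y(T)$.

The proof of ($*$) and the node count now apply unchanged. A path of correct nodes can therefore end only when $r(T)=0$, and then $\hat x(T)=x$ by the MDS property.\qed
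\end{myproof}

The exponent of $N$ is $O(\log^2(2\kappa))$, where $1/\kappa$ is the relative gap to capacity, and it remains $O(\log^2m)$ for maximum-likelihood decoding. The Reed--Solomon decoders of~\cite{BCPZZ,Jeronimo} are stated for a fixed gap, but they work over fields of linear size, whereas our fields are very large.

\begin{thebibliography}{99}
\bibitem{AHT} E.~Aigner-Horev, D.~Hefetz, and M.~Trushkin. Smoothed analysis in compressed sensing. arXiv:2505.05188, 2025.
\bibitem{AS} W.~Auzinger and H.~J. Stetter. An elimination algorithm for the computation of all zeros of a system of multivariate polynomial equations. In \emph{Numerical Mathematics Singapore 1988}. Birkh\"auser, 1988.
\bibitem{BCPZZ} J.~Brakensiek, Y.~Chen, A.~Putterman, Z.~Zhang, and K.~Z. Zheng. Algorithmic list decoding of Reed--Solomon codes up to capacity. arXiv:2609.08005, 2026.
\bibitem{BGM} J.~Brakensiek, S.~Gopi, and V.~Makam. Generic Reed--Solomon codes achieve list-decoding capacity. arXiv:2206.05256, 2022.
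\bibitem{CRT} E.~J. Cand\`es, J.~Romberg, and T.~Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. \emph{IEEE Trans. Inform. Theory}, 52:489--509, 2006.
\bibitem{Donoho} D.~L. Donoho. Compressed sensing. \emph{IEEE Trans. Inform. Theory}, 52:1289--1306, 2006.
\bibitem{DJM} D.~L. Donoho, A.~Javanmard, and A.~Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. arXiv:1112.0708, 2011.
\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{GKZ} D.~Gamarnik, E.~C. K{\i}z{\i}lda\u{g}, and I.~Zadik. Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. arXiv:1910.10890, 2019.
\bibitem{GZ} D.~Gamarnik and I.~Zadik. High dimensional linear regression using lattice basis reduction. arXiv:1803.06716, 2018.
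\bibitem{GS} V.~Guruswami and M.~Sudan. Improved decoding of Reed--Solomon and algebraic-geometry codes. \emph{IEEE Trans. Inform. Theory}, 45:1757--1767, 1999.
\bibitem{GV} V.~Guruswami and A.~Vardy. Maximum-likelihood decoding of Reed--Solomon codes is NP-hard. arXiv:cs/0405005, 2004.
\bibitem{HS} J.~Heintz and C.-P. Schnorr. Testing polynomials which are easy to compute. In \emph{Proc. STOC}, 1980.
\bibitem{KRSW} S.~Kopparty, N.~Ron-Zewi, S.~Saraf, and M.~Wootters. Improved decoding of folded Reed--Solomon and multiplicity codes. In \emph{Proc. FOCS}, 2018.
\bibitem{LO} J.~C. Lagarias and A.~M. Odlyzko. Solving low-density subset sum problems. \emph{J. ACM}, 32:229--246, 1985.
\bibitem{LLL} A.~K. Lenstra, H.~W. Lenstra, Jr., and L.~Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math. Ann.}, 261:515--534, 1982.
\bibitem{Natarajan} B.~K. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.}, 24:227--234, 1995.
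\bibitem{NS} P.~Nguyen and J.~Stern. The hardness of the hidden subset sum problem and its cryptographic implications. In \emph{Proc. CRYPTO}, 1999.
\bibitem{Sauer} N.~Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A}, 13:145--147, 1972.
\bibitem{Shelah} S.~Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. \emph{Pacific J. Math.}, 41:247--261, 1972.
\bibitem{ST} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51:385--463, 2004.
\bibitem{Zhang} W.~Zhang. Sparse recovery with oversampling ratio greater than one half. arXiv:1706.08030, 2017.
\end{thebibliography}
\end{document}
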